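# A SHORT PROOF OF THE CONSISTENCY OF HENNA'S ESTIMATOR OF THE NUMBER OF COMPONENTS OF A MULTIVARIATE NORMAL MIXTURE

Claude

*Autonomous unpublished manuscript*

Henna's estimator of the number of components of a $k$-dimensional normal mixture is shown to be strongly consistent by a short, self-contained argument, under the original hypotheses. Overestimation is excluded by a single nonnegative supermartingale. Underestimation is then excluded by a deterministic inequality. No limit theorem for empirical distribution functions is quoted.

*Key words and phrases:* Cramér–von Mises criterion, finite normal mixture, number of components, strong consistency, supermartingale.

## 1. Introduction

Let $\Theta$ be a compact set of pairs $(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\boldsymbol\mu\in\mathcal R^k$ and $\boldsymbol\Sigma$ is a positive definite $k\times k$ matrix. Write $n(\mathbf x\mid\boldsymbol\mu,\boldsymbol\Sigma)$ for the corresponding normal density. We observe independent vectors $\mathbf X_1,\mathbf X_2,\dots$ with the density

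$$\sum_{i=1}^m p_i\,n(\mathbf x\mid\boldsymbol\mu_i,\boldsymbol\Sigma_i),\qquad p_i>0,\quad \sum_{i=1}^m p_i=1,\quad(\boldsymbol\mu_i,\boldsymbol\Sigma_i)\in\Theta. \tag{1.1}$$

The number $m$ is unknown and is to be estimated.

Henna (1985) studied this problem in one dimension. Consistent estimators have also been obtained by Keribin (2000), James *et al.* (2001) and Gassiat and van Handel (2013), and minimax rates for separated location mixtures by Gassiat and Naulet (2026). Henna (2005) reduced the multivariate problem to univariate ones by linear maps. A later paper of Henna, cited here as [H], refines that method. Its main result, Theorem 3.2, says that if the means are distinct, the resulting estimator $\widehat m_n$ is almost surely equal to $m$ from some $n$ on.

Our aim is a simpler proof of that theorem. The proof in [H] passes through a chain of lemmas to a univariate consistency theorem. For the latter, the reader is asked to modify a proof in Henna (1985) and to apply the identifiability theorem of Yakowitz and Spragins (1968). Moreover, the thresholds allowed in [H] are governed by the series in Chung's (1949) test for the Kolmogorov distance, which is finer than the law of the iterated logarithm.

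None of these results is needed below. The estimator accepts a distribution function when a quadratic criterion falls below a threshold, and we use two facts about this rule. First, the true distribution function is eventually accepted. Since the criterion is an average of squares, Jensen's inequality reduces this to a calculation for coin tossing. Second, two distribution functions which are far apart cannot both be accepted, whatever the data are.

Section 2 proves these facts. Section 3 defines the estimator and proves the theorem. Section 4 treats a known finite family, and Section 5 compares the argument with earlier ones.

## 2. Notations and preliminary lemmas

For real data $Y_1,\dots,Y_n$ with order statistics $Y_{(\alpha)}$, and a distribution function $G$, put

$$S_n(G)=\frac1n\sum_{\alpha=1}^n\Big\{G(Y_{(\alpha)})-\frac\alpha n\Big\}^2. \tag{2.1}$$

Call a sequence $\lambda(n)$ *admissible* if it satisfies the conditions of [H], namely

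$$\lambda(n)\uparrow\infty,\qquad \frac{\lambda^2(n)}n\to0,\qquad \sum_n\frac{\lambda^2(n)}n\,e^{-2\lambda^2(n)}<\infty. \tag{2.2}$$

We shall use two textbook facts.

(a) If $B$ is a Bernoulli variable with mean $t$, then $Ee^{v(B-t)}\le e^{v^2/8}$ for all real $v$ (Hoeffding (1963)). Indeed, the logarithm of the left side vanishes at $v=0$ together with its first derivative, and its second derivative is a Bernoulli variance, hence at most $1/4$.

(b) A nonnegative supermartingale $(M_n)$ with $M_0$ a finite constant is almost surely bounded (Ville (1939)). Indeed, stopping it when it first exceeds $c$ gives $P\{\sup_n M_n>c\}\le M_0/c$.

The first lemma contains all the probability in the proof.

**LEMMA 2.1.** *Let $Y_1,Y_2,\dots$ be independent with a continuous distribution function $H$, and let $\lambda(n)$ be admissible. Then, almost surely, $S_n(H)<\lambda^2(n)/n$ for all large $n$.*

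PROOF. The variables $U_j=H(Y_j)$ are independent and uniform on $(0,1)$, and so almost surely distinct. Put

$$Z_n(t)=\sum_{j=1}^n\big(1\{U_j\le t\}-t\big),\qquad \|Z_n\|^2=\int_0^1Z_n^2(t)\,dt,\qquad d_\alpha=\alpha-nU_{(\alpha)}.$$

The function $Z_n$ vanishes at $0$ and $1$, jumps from $d_\alpha-1$ to $d_\alpha$ at $U_{(\alpha)}$, and has slope $-n$ elsewhere. Since the total change of $Z_n^3$ is zero,

$$\|Z_n\|^2=\frac1{3n}\sum_\alpha\{d_\alpha^3-(d_\alpha-1)^3\}\ge\frac1n\sum_\alpha\big(d_\alpha-\tfrac12\big)^2.$$

As $n^2S_n(H)=n^{-1}\sum_\alpha d_\alpha^2$, the triangle inequality gives

$$\|Z_n\|\ge n\sqrt{S_n(H)}-\tfrac12. \tag{2.3}$$

After changing finitely many terms, we may assume $\lambda(j)\ge1$ for all $j$. Then $w(j)=\lambda^2(j)e^{-2\lambda^2(j)}$ is nonincreasing. Define

$$M_n=\int_0^1\Big\{\int_0^1e^{-2nu^2}\cosh\big(4uZ_n(t)\big)\,dt\Big\}\,w(\lceil u^{-2}\rceil)\,\frac{du}u. \tag{2.4}$$

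By (2.2),

$$M_0=\sum_{j\ge2}\frac{w(j)}2\log\frac j{j-1}\le\sum_{j\ge2}\frac{w(j)}j<\infty.$$

By (a), for fixed $u$ and $t$ both sequences $\exp\{\pm4uZ_n(t)-2nu^2\}$ are supermartingales for the filtration generated by the $U_j$. By Tonelli's theorem, so is $(M_n)$. Hence $(M_n)$ is almost surely bounded, by (b).

Now write $\lambda=\lambda(n)$, and let $n$ be so large that $I=[\lambda/\sqrt n,\,(\lambda+1)/\sqrt n\,]$ lies in $(0,1)$. Suppose that $S_n(H)\ge\lambda^2/n$. Then (2.3) gives, for $u\in I$,

$$4u\|Z_n\|-2nu^2\ge2\lambda^2-2(u\sqrt n-\lambda)^2-2u\ge2\lambda^2-4.$$

The function $\cosh\sqrt x$ is convex on $[0,\infty)$, being a power series with positive coefficients. By Jensen's inequality, the inner integral in (2.4) is therefore at least

$$e^{-2nu^2}\cosh(4u\|Z_n\|)\ge\tfrac12e^{2\lambda^2-4}\qquad(u\in I).$$

On $I$ we also have $\lceil u^{-2}\rceil\le n$, and so $w(\lceil u^{-2}\rceil)\ge\lambda^2e^{-2\lambda^2}$. Since $\int_I du/u=\log(1+1/\lambda)\ge1/(2\lambda)$, we obtain

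$$M_n\ge\frac{\lambda(n)}{4e^4}.$$

But $(M_n)$ is bounded and $\lambda(n)\to\infty$, so this occurs for only finitely many $n$. ∎

The next lemma holds for arbitrary data.

**LEMMA 2.2.** *Let $G$ and $H$ be distribution functions with $|G(y)-H(y)|\ge3\varepsilon>0$ at some point $y$. Then*

$$S_n(G)+S_n(H)\ge\varepsilon^2(\varepsilon-1/n). \tag{2.5}$$

PROOF. By symmetry, let $H(y)<G(y)$. At least $n\varepsilon-1$ indices $\alpha$ satisfy $H(y)+\varepsilon\le\alpha/n\le G(y)-\varepsilon$. For such an index, $H(Y_{(\alpha)})\le\alpha/n-\varepsilon$ if $Y_{(\alpha)}\le y$, and $G(Y_{(\alpha)})\ge\alpha/n+\varepsilon$ otherwise. In either case it contributes at least $\varepsilon^2/n$ to the left side. ∎

For a compact set $\Delta\subset\mathcal R\times(0,\infty)$, let $\mathcal G_\ell(\Delta)$ be the class of distribution functions

$$G(y)=\sum_{i=1}^\ell q_i\,\Phi\Big(\frac{y-\nu_i}{\sigma_i}\Big),\qquad q_i\ge0,\quad\sum_{i=1}^\ell q_i=1,\quad(\nu_i,\sigma_i^2)\in\Delta, \tag{2.6}$$

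where $\Phi$ is the standard normal distribution function. These classes increase with $\ell$. The parameters in (2.6) range over a compact set, and $G(y)$ is continuous in them for each $y$.

**LEMMA 2.3.** *Let $H$ be a mixture, with positive weights, of $m\ge2$ distinct univariate normal distribution functions. Then there is $\varepsilon>0$ such that $\sup_y|G(y)-H(y)|>3\varepsilon$ for every $G\in\mathcal G_{m-1}(\Delta)$.*

PROOF. Some component of $H$ is absent from $G$. So, after like terms are collected and zero terms dropped, $H'-G'$ is a nonempty linear combination of distinct normal densities. Among those of largest variance, take the one of largest mean. The ratio of any other to it tends to $0$ as $y\to\infty$, whence $G\ne H$. Thus $\sup_y|G(y)-H(y)|$ is a positive function of the parameters of $G$. It is lower semicontinuous, as a supremum of continuous functions, and so has a positive minimum on the compact parameter set. ∎

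## 3. The estimator and its consistency in the case of a normal mixture

We recall the construction of [H]. Take real numbers $\rho_1,\rho_2,\dots$ and vectors $\mathbf a_1,\mathbf a_2,\dots$ in $\mathcal R^k$, any $k$ of which are linearly independent. (In [H] the first $k$ are the coordinate vectors, which we do not require.) Put

$$Y_j^{(\gamma)}=\mathbf a_\gamma'\mathbf X_j+\rho_\gamma,\qquad \Delta_\gamma=\{(\mathbf a_\gamma'\boldsymbol\mu+\rho_\gamma,\ \mathbf a_\gamma'\boldsymbol\Sigma\mathbf a_\gamma):(\boldsymbol\mu,\boldsymbol\Sigma)\in\Theta\}.$$

Each $\Delta_\gamma$ is a compact subset of $\mathcal R\times(0,\infty)$. Let $S_n^{(\gamma)}$ be the criterion (2.1) for the data $Y_1^{(\gamma)},\dots,Y_n^{(\gamma)}$. Given an admissible sequence $\lambda_\ell(n)$ for each $\ell\ge1$, define

$$\widehat m_n^{(\gamma)}=\min\Big\{\ell:\min_{G\in\mathcal G_\ell(\Delta_\gamma)}S_n^{(\gamma)}(G)<\frac{\lambda_\ell^2(n)}n\Big\},\qquad \widehat m_n(s)=\max_{\gamma\le s}\widehat m_n^{(\gamma)}, \tag{3.1}$$

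with $\min\emptyset=\infty$. Finally, fix a positive integer $r$, denoted by $s_1^*$ in [H], and set

$$\widehat m_n=\widehat m_n(s^*),\qquad s^*=\min\{s\ge1:\widehat m_n(s)=\widehat m_n(s+r)\}, \tag{3.2}$$

whenever $s^*$ is finite.

The following is Theorem 3.2 of [H], with an explicit bound in place of its requirement that $r$ be sufficiently large.

**THEOREM 3.1.** *Let the means $\boldsymbol\mu_1,\dots,\boldsymbol\mu_m$ in (1.1) be distinct, and put $N=(k-1)\binom m2$. If $r\ge N$, then*

$$P\{\widehat m_n=m\text{ for all large }n\}=1. \tag{3.3}$$

PROOF. The distribution function $H_\gamma$ of $Y_1^{(\gamma)}$ belongs to $\mathcal G_m(\Delta_\gamma)$, whether or not some of its components coincide. By Lemma 2.1, almost surely, for all large $n$,

$$S_n^{(\gamma)}(H_\gamma)<\lambda_m^2(n)/n,\quad\text{and hence}\quad\widehat m_n^{(\gamma)}\le m\qquad(1\le\gamma\le N+1+r). \tag{3.4}$$

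Fix an outcome for which this holds.

By the count in Appendix A, there is $\beta\le N+1$ for which the $m$ components of $H_\beta$ are distinct. If $m\ge2$, take $\varepsilon$ from Lemma 2.3 for $H_\beta$ and $\Delta_\beta$. Then (2.5) and (3.4) give, for all large $n$ and all $\ell<m$,

$$\min_{G\in\mathcal G_\ell(\Delta_\beta)}S_n^{(\beta)}(G)\ge\varepsilon^2\Big(\varepsilon-\frac1n\Big)-\frac{\lambda_m^2(n)}n>\frac{\lambda_\ell^2(n)}n,$$

because the middle term tends to $\varepsilon^3$ and the last to $0$. Hence $\widehat m_n^{(\beta)}=m$ for all large $n$. For $m=1$ this follows from (3.4) alone.

Consequently, for all large $n$, we have $\widehat m_n(s)=m$ throughout the range $N+1\le s\le N+1+r$. In particular $s^*\le N+1$. Since $r\ge N$, the index $s^*+r$ lies in that range, and so $\widehat m_n=\widehat m_n(s^*+r)=m$. ∎

*Remark 3.1.* The means were assumed distinct only in order to find $\beta$. For $k=2$ it is enough that the pairs $(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$ be distinct. A nonzero quadratic form on $\mathcal R^2$ vanishes on at most two lines through the origin, so two components with different covariance matrices have the same projection for at most two indices $\gamma$. The theorem then holds with $N=m(m-1)$. In the plane, this covers the case set aside in Remark 3.1 of [H].

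## 4. The estimator in the case of a known finite family

Suppose that $\Theta$ is finite, and let $L_\gamma$ be the number of points of $\Delta_\gamma$. In this case [H] replaces $\widehat m_n^{(\gamma)}$ by $\min\{\widehat m_n^{(\gamma)},L_\gamma\}$ before forming $\widehat m_n(s)$ and $\widehat m_n$. The same argument yields Theorem 5.1 of [H].

**THEOREM 4.1.** *Under the hypotheses of Theorem 3.1, the modified estimator also satisfies (3.3).*

PROOF. Truncation preserves the bounds $\widehat m_n^{(\gamma)}\le m$. It preserves the equality $\widehat m_n^{(\beta)}=m$ because $L_\beta\ge m$. The last paragraph of the preceding proof now applies unchanged. ∎

## 5. Discussion

We first compare the proof with that of [H] and with the standard ways of supplying its univariate step. Our knowledge of Henna (1985, 2005) rests on the account in [H], as we have not been able to consult those two papers.

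For overestimation, the usual starting point is that $S_n(H)$ is at most the squared Kolmogorov distance between $H$ and the empirical distribution function. Lemma 2.1 is thus a consequence of Chung's (1949) theorem, and only its proof is offered as a simplification. Smirnov's law of the iterated logarithm, for which see Howard and Ramdas (2022), does not suffice in place of Chung's theorem. It misses the admissible sequences with $\lambda^2(n)=\frac12\log\log n+\frac32\log\log\log n$ for large $n$. One could instead use the functional law of Finkelstein (1971). One could also combine the Dvoretzky–Kiefer–Wolfowitz inequality (see Reeve (2024) for a short proof) with a maximal inequality, a division of time into blocks and the Borel–Cantelli lemma. Each of these routes rests on a substantial theorem about the empirical process in the supremum norm. In (2.4) we integrate over $t$, which preserves the supermartingale property, and the series in (2.2) serves only to make $M_0$ finite.

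For underestimation, Lemma 2.2 makes a second probabilistic argument unnecessary. We use no law of large numbers, no Glivenko–Cantelli theorem and no convergence of fitted parameters. We also do not need the true number of components of each projection, which [H] introduces and estimates. An upper bound in finitely many directions and a lower bound in one of them are enough.

The individual devices have earlier sources. Mixing exponential supermartingales goes back to Ville (1939) and Robbins and Siegmund (1970). The closest argument we know is in Section 3 of Sasai *et al.* (2015), which treats real-valued martingales and likewise builds the mixing weights from the terms of the test series. The hyperbolic cosine of a norm was used for vector-valued martingales by Pinelis (1994). The identity before (2.3) is the classical computing formula for the Cramér–von Mises statistic. The use of (2.1) for mixtures is due to Choi and Bulgren (1968), and Lemma 2.2 is a version of the familiar cubic lower bound for such criteria in terms of the Kolmogorov distance. The tail comparison in Lemma 2.3 is the standard identifiability argument, in the manner of Teicher (1963). The estimator and the following count are Henna's.

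## Appendix A

**LEMMA A.1.** *Let any $k$ of $\mathbf a_1,\mathbf a_2,\dots$ be linearly independent, and let $\boldsymbol\mu_1,\dots,\boldsymbol\mu_m$ be distinct. Then the numbers $\mathbf a_\beta'\boldsymbol\mu_1,\dots,\mathbf a_\beta'\boldsymbol\mu_m$ are distinct for some $\beta\le(k-1)\binom m2+1$.*

PROOF. For $i<j$, the hyperplane orthogonal to $\boldsymbol\mu_i-\boldsymbol\mu_j$ contains $\mathbf a_\gamma$ for at most $k-1$ indices $\gamma$. The $\binom m2$ hyperplanes together therefore exclude at most $(k-1)\binom m2$ indices. ∎
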